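# Learning with Recursive Neural Networks: Every Nonconstant Concept Has Suboptimal Basins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gori, Frasconi and Sperduti argued that some concepts on labeled graphs, such as the presence of a given label, give recursive neural networks error surfaces free of local minima. We determine how far this class of concepts extends, for tanh networks on graphs in which two or more children per node are allowed. With unrestricted weights, it contains only the constant concepts. For every other concept and every number $n$ of hidden units, we construct a correctly labeled training set whose error surface has a bounded suboptimal basin. For fixed outdegree and label dimension, the set has $O(n)$ distinct graphs, with repetitions. One recursive unit can load it, and its flat representation is linearly separable. We also characterize what survives when the recursive and output weights are positive. Among concepts that depend only on which one-hot labels occur, those free of such basins are exactly the decision lists of presence tests. These are also exactly the ones whose flat representations are always linearly separable.

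## 1 Introduction

A recursive neural network classifies a directed ordered acyclic graph (DOAG) by applying the same layer at every node. Alternatively, one can write the graph as a padded string and use a feedforward network. Gori, Frasconi and Sperduti [7] compared the two representations by asking which learning tasks are guaranteed to have no suboptimal local minima. For feedforward networks the classical guarantee is linear separability [9].

For recursive networks they gave two kinds of conditions. The first kind ties the number of hidden units to a topological index of the training set (see also [6, 8]). The second kind asks only that the network be able to load the data, and it carries their argument in favor of structure. It covers linearly separable labels, decoupled labels or pointers, and *discriminant OR* and *AND* problems. In this paper we ask for which concepts a guarantee of the second kind is possible.

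Many examples of local minima are known. They exist for single neurons [14, 1] and can be transferred from feedforward to recurrent networks [3]. Wide feedforward networks can have non-strict local minima [13, 4], and spurious valleys for suitable data distributions [16]. Li, Ding and Sun [12] show that $L$ units in the last hidden layer remove bounded suboptimal basins on $L$ examples, for convex losses. Their examples of basins with more than one unit use specially chosen or piecewise linear activations. Horn, De Jesús and Hagan [11] explain how unstable dynamics produces narrow valleys in recurrent networks, a mechanism that we also use.

In these constructions the targets are chosen to suit the example, so they do not rule out a large class of easy concepts. Here the concept is given in advance and is arbitrary. We choose only the graphs and their frequencies.

For tanh networks and an outdegree bound of at least two, we prove that no nonconstant concept is easy at any width. Moreover, avoiding basins requires a width at least linear in the number of distinct examples, whatever the nonconstant concept. We then restrict the network to positive weights, where the decoupling argument of [7] is valid. Among concepts defined by the presence of labels, we find its exact reach: it extends from OR problems to decision lists, and it fails for AND problems.

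The proofs of [7] were deferred to a technical report that we have not seen. Our counterexamples concern the statements as printed. All our proofs are in the Appendix.

## 2 Recursive networks and their error surfaces

Labels belong to a set $\Sigma$ that spans $\mathbb R^m$. We assume that some linear functional equals $1$ on $\Sigma$, as happens for one-hot labels and for labels with a constant component. A *graph* is a labeled DOAG with a supersource and outdegree at most $o$. **Throughout, $o\ge2$.**

A network with $n$ hidden units computes
$$x_v=\tanh\Big(\sum_{k=1}^o A_kx_{v_k}+Bu_v\Big),\qquad f_G=c\cdot x_G+c_0. \tag{1}$$
Here $u_v$ is the label of $v$, $v_k$ is its $k$-th child, missing children have state $0$, and $x_G$ is the state of the supersource. We use the symmetric form of the logistic function, in agreement with the output range $[-1,1]$ of [7]. We write $w=(A_1,\dots,A_o,B)$ and $\omega=(c,c_0)$.

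A *training set* is a finite nonempty multiset of graphs with targets $d(G)=\pm1$. If $\mu_G$ is the relative frequency of $G$, the error is
$$E(w,\omega)=\sum_G\mu_G\,\ell\big(d(G)f_G\big). \tag{2}$$
The loss $\ell$ is any $C^2$ function with $\ell'<0$, $\ell(+\infty)=0$ and $\ell''(0)>0$. This includes the quadratic error $(d-\tanh f)^2$ and the cross-entropy. The training set is *loadable* if $\inf E=0$.

**Definition 2.1** *A* trap *is a compact set $\Omega$ of weights such that*
$$\inf E<\min_\Omega E<\min_{\partial\Omega}E .$$

The minimizers in a trap are suboptimal local minima, and together they form a suboptimal basin in the sense of [12]. No continuous descent path that starts near them leaves $\Omega$. Unlike a saddle or a plateau, a trap survives every sufficiently small uniform perturbation of the error.

## 3 The learning tasks

A *concept* is any map $d$ from graphs to $\{-1,1\}$. A training set *for* $d$ takes its targets from $d$. A concept is *easy* for a network if none of its loadable training sets gives that network a trap.

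With one-hot labels, $d$ is a *presence concept* if $d(G)$ depends only on the set $V$ of labels that occur in $G$. We then write $d(V)$. The following examples use the pictures of policemen from [7].

1. *Discriminant OR:* at least one label of a given set occurs, as in `hat` $\vee$ `skirt`.
2. *Discriminant AND:* all labels of a given set occur, as in `hat` $\wedge$ `gun`.
3. *Decision list of presence tests:* if $a_1$ occurs the class is $d_1$; otherwise, if $a_2$ occurs it is $d_2$; and so on.
4. *Outdegree:* some node has at least three children, where $o\ge3$. This is not a presence concept.

The *size* $|G|$ is the number of nodes of the tree obtained by unfolding $G$. For the *flat representation*, write each node of this tree as its label followed by its children in parentheses. This gives a string of length $3|G|$. Code the parentheses by two additional unit vectors, and pad with zeros to a common length. A *flat network* has one hidden tanh layer with biases and an affine output, and is trained with the error (2).

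## 4 Limits on local minima free learning

### 4.1 Conditions on the concept

Constant concepts are easy, because $\partial E/\partial c_0$ never vanishes for them. There are no other easy concepts.

**Theorem 4.1** *There is an absolute constant $\kappa$ with the following property. For every nonconstant concept $d$, every $n\ge1$ and every $\varepsilon>0$, there is a training set for $d$, with at most $\kappa(on+m)$ distinct graphs, such that:*

*(a) the recursive network with $n$ hidden units has a trap on which $|E-\ell(0)|<\varepsilon$;*

*(b) recursive networks of every width, including width one, can load the set;*

*(c) its flat representation is linearly separable, and no flat network has a trap on it.*

The value $\ell(0)$ is the error of a network that always outputs zero. The output bias is inessential when $n\ge2$: the trap is centered at $c_0=0$, and a unit with constant state can replace the bias when loading.

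The proof uses weights at which $O(on+m)$ trees have state exactly zero. These coincidences determine all the hidden weights to first order. Long unstable paths amplify any violation of them, and the curvature of tanh turns the violation into an increase of the error. The subgraphs needed to obtain the correct targets are placed where the network forgets them.

**Corollary 4.1 (width lower bound)** *Let $d$ be nonconstant. If the network with $n$ hidden units has no trap on any loadable training set for $d$ with at most $L$ distinct graphs, then $n>(L/\kappa-m)/o$.*

**Example 4.1** Consider the concept "a hat occurs", with $o$ and $m$ fixed. A flat network has no traps at any width, since the hat coordinates can be summed over all positions. A recursive network needs $\Omega(L)$ units for the same guarantee. With a convex loss, that order of width suffices for a flat network on *arbitrary* targets [12].

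### 4.2 Conditions on labels and pointers

Theorem 4.1 allows repetitions, and it covers concepts with only one negative graph. For the tasks of [7], repetitions can be avoided by using more graphs.

**Proposition 4.1** *For every nonconstant discriminant OR or AND problem, and for the outdegree problem, properties (a)–(c) can be obtained with a training set in which no graph is repeated. No bound on the number of graphs is claimed here.*

Hence label and pointer decoupling [7, Theorems 4.2–4.3 and Corollaries 4.1–4.3] do not exclude traps at any width when the weights are unrestricted. Separability of the labels [7, Theorem 4.1] does not exclude them either.

**Proposition 4.2** *Let $\Sigma=\{a,a'\}$ be one-hot. For every $n$ and $\varepsilon$ there is a training set with $O(on)$ distinct graphs and properties (a)–(c), in which every node of a positive graph has label $a$ and every node of a negative graph has label $a'$.*

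**Example 4.2** A recursive network of any given width can be trapped while learning to tell entirely blue pictures from entirely red ones, although every single node reveals the class.

### 4.3 Conditions on the signs of the weights

Decoupling rests on the idea that gradient contributions from a single class cannot cancel [3, 7]. For label weights this is correct in the *positive cone*, where all entries of $A_1,\dots,A_o$ and $c$ are positive, while $B$ and $c_0$ are free. In the next theorem, columns of $B$ for labels absent from the training set are omitted.

**Theorem 4.2** *For a presence concept $d$, the following are equivalent.*

*(i) $d$ is a decision list of presence tests.*

*(ii) Whenever $d(V)=d(V')$, also $d(V\cup V')=d(V)$.*

*(iii) Every training set for $d$ has a linearly separable flat representation.*

*(iv) For every width and every training set for $d$, the error has no stationary point in the positive cone.*

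*(v) For some width, no loadable training set for $d$ has a trap inside the positive cone.*

The equivalence of (i) and (ii) is a form of the known relation between decision lists and double Horn functions [5]. The implication from (i) to (iv) is the decoupling argument. The main new part is that (v) forces (ii).

**Example 4.3** The concept `hat` $\vee$ `skirt` satisfies (i), and so does "a gun occurs but no hat does". The concept `hat` $\wedge$ `gun` violates (ii). Thus the guarantee for AND problems [7, Corollary 4.3] fails at every width, even with positive weights.

## 5 Conclusions

For recursive tanh networks with $o\ge2$, no restriction on the target concept short of constancy excludes suboptimal basins. Positive weights exclude them for exactly those presence concepts that are already linearly separable in flat form. In neither case does the criterion of [7] favor the structured representation.

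These are worst-case results. Our graphs can be very deep and our traps very thin, and we do not claim that random initialization is likely to find them. The construction also needs two pointers, so the case of sequences remains open.

## Appendix: Proofs

States lie in $[-1,1]^n$. Therefore, when $\omega$ is bounded, the losses of all graphs are bounded by one constant, and a trap of a loadable set survives small changes of its frequencies. We may thus use arbitrary positive real coefficients $\mu_G$, and normalize and round them at the end. We write $\mathbf 1$ for the all-ones vector.

### A.1 Loading and flat networks

**Lemma A.1** *Suppose that every positive example is larger than every negative one. Then the set is loadable at every width, even within the positive cone, and its flat representation is linearly separable. Moreover, flat networks have no traps on any linearly separable set.*

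*Proof.* Let all entries of the $A_k$ be $1/n$, and let $Bu=\eta\mathbf 1$ for all labels. By induction, $x_G=\eta|G|\mathbf 1+O(\eta^3)$. For small $\eta>0$, the choice $c=\mathbf 1$ with a suitable $c_0$ classifies all examples correctly. Scaling $\omega$ sends $E$ to zero.

In the flat representation, some position holds padding in all negative examples and a symbol in all positive ones. A linear functional detects this.

Finally, suppose that a flat network has a trap on separable data, and take a minimizer in it. If some output weight $c_i$ is nonzero, move the weights and bias of unit $i$ along $\operatorname{sign}(c_i)$ times the separator. Every $d(G)f_G$ increases, a contradiction. If $c=0$, the hidden weights can be moved to the boundary of the trap without changing $E$, again a contradiction. ∎

### A.2 Reference weights

Let $e=e_1$. Define $Q$ by $Qe_j=e_{j+1}$ for $j<n$ and $Qe_n=-e_1$, so that $Q^n=-I$. For $\beta_1,\dots,\beta_n>0$, put $\Delta=\operatorname{diag}(\beta_i)$ and $\Theta=\operatorname{diag}(\tanh\beta_i)$. Define $w(\beta_1,\dots,\beta_n)$ by
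$$A_1=-\Delta\Theta^{-1},\qquad A_2=\Delta Q\Theta^{-1},\qquad A_k=0\ \ (k\ge3),\qquad Bu=\Delta e\ \ (u\in\Sigma).$$
The *code* $z=\Theta^{-1}x$ of a node then satisfies
$$z_v=\gamma(-z_{v_1}+Qz_{v_2}+e),\qquad \gamma(s)=\frac{\tanh\beta s}{\tanh\beta}, \tag{3}$$
where coordinate $i$ uses $\beta=\beta_i$. Powers of $\gamma$ denote iterates.

The function $\gamma$ is odd and increasing, fixes $0$ and $\pm1$, and has $\gamma''<0$ on $(0,\infty)$. Hence $\gamma'(1)<1$, and $\gamma^r\to1$ uniformly on $[1,\infty)$. As $\beta\to0$, $\gamma$ tends to the identity uniformly on bounded sets. Also $\partial_\beta\gamma(s)<0$ for $s>1$, because
$$\beta\,\partial_\beta\log\gamma(s)=\frac{2\beta s}{\sinh2\beta s}-\frac{2\beta}{\sinh2\beta}.$$

Fix a label $a$. Let $\Lambda$ be a leaf labeled $a$, and let $\langle G\rangle$ and $\langle G,G'\rangle$ denote a node labeled $a$ with the indicated children. A *context* $X$ is a tree with one hole $\square$. The product $XX'$ puts $X'$ in the hole of $X$, and $\Phi_X(x;w)$ is the root state when the hole has state $x$. In a *spine context*, the hole is reached by first pointers only.

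Let $\Gamma=\{0,\pm1\}^n$. For $z\in\Gamma$, the context $R=\langle\Lambda,\square\rangle$ sends the code $z$ to $Qz$. The context $\langle\square\rangle$ sends it to $e-z$, provided that $e-z\in\Gamma$. Since $Q^n=-I$ and the vectors $Q^je$ run through all $\pm e_i$, products of these two contexts realize every step $z\mapsto z\pm e_i$ within $\Gamma$.

Thus any code in $\Gamma$ can be sent to any other by a context that does not depend on the $\beta_i$. Its Jacobian with respect to the hole is invertible, being a product of $A_1$, $A_2$ and positive diagonal matrices. In particular, starting from $\Lambda$, we obtain a tree $G_z$ with code $z$ for each $z\in\Gamma$.

For $y\in\{0,1\}^n$, the spine context $K_y=\langle\square,G_{Q^{-1}(y-e)}\rangle$ acts on all codes by $z\mapsto\gamma(y-z)$. We shall use
$$K=K_0:\ z\mapsto-\gamma(z),\qquad P=K_{\mathbf 1}K:\ z\mapsto\gamma(\mathbf 1+\gamma(z)),\qquad M_y=KK_y:\ z\mapsto\gamma^2(z-y).$$

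Finally, put $w^*=w(\beta,\dots,\beta)$, $t=\tanh\beta$ and $\lambda=\beta/t>1$. At $w^*$ we have $A_1=-\lambda I$ and $A_2=\lambda Q$. A tree is *null* if its state at $w^*$ is zero.

**Lemma A.2 (rigidity)** *There are arbitrarily small $\beta>0$ for which some family $\mathcal Z$ of $O(on+m)$ null trees satisfies*
$$\bigcap_{Z\in\mathcal Z}\ker D_wx_Z(w^*)=\{0\}.$$
*The implied constant is absolute.*

*Proof.* **Choice of $\beta$.** Coordinate $i$ of the code of $K^{2N}P^3[G_0]$ is $g_N(\beta_i)$, where
$$g_N=\gamma^{2N+1}\big(1+\gamma^2(2)\big).$$
All arguments of $\gamma$ in this expression exceed $1$, so $g_N'<0$. Moreover $g_N\to3$ as $\beta\to0$, while $g_N(\beta)\to1$ as $N\to\infty$ for fixed $\beta$. By the intermediate value theorem, there are arbitrarily small $\beta$ with $g_N(\beta)=2$ for some $N$. Fix such a pair, and put
$$Z^\circ=M_{\mathbf 1}^2K^{2N}P^3[G_0].$$
This tree is null. Coordinate $i$ of its code depends only on $\beta_i$, and its derivative at $\beta_i=\beta$ is
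$$\gamma'(0)^2\gamma'(1)^2g_N'(\beta)\ne0. \tag{4}$$

**The weights $A_1$, $A_2$ and $b=Ba$.** Let a dot denote differentiation at $w^*$ in a direction annihilated by all the trees that we put in $\mathcal Z$. First include $G_0$.

Suppose that two trees have the same code in $\Gamma$. Place each in one context that sends this code to $0$. Including the two resulting null trees forces the original states to have equal derivatives. The net inputs at their roots then have equal derivatives too.

Let $\nu(z)$ be the derivative of the net input at the root of $G_z$. Thus $\dot x_{G_z}=D_z\nu(z)$, where $D_z=\operatorname{diag}(1-t^2z_i^2)$. Let $\alpha_1(y)$ and $\alpha_2(y)$ be the derivatives of $A_1x_{G_{-y}}$ and $A_2x_{G_{Q^{-1}y}}$. All three functions vanish at $0$. If $y$, $y'$ and $y+y'+e$ belong to $\Gamma$, comparing $\langle G_{-y},G_{Q^{-1}y'}\rangle$ with $G_{y+y'+e}$ imposes
$$\nu(y+y'+e)=\alpha_1(y)+\alpha_2(y')+\dot b. \tag{5}$$
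Each instance $(y,y')$ of (5) costs two trees, and we use the following ones.

- The instances $(y,-e)$ and $(0,-e)$ give $\alpha_1(y)=\nu(y)$.
- The instances $(-e,y)$ and $(-e,0)$ give $\alpha_2(y)=\nu(y)$.
- The instance $(0,0)$ gives $\dot b=\nu(e)$.
- If $y,y'$ have disjoint supports, name them so that $y'_1=0$. Then $(y,y'-e)$ and $(0,y'-e)$ give $\nu(y+y')=\nu(y)+\nu(y')$.

We impose the first two identities for the vectors $\pm\mathbf 1$, $\pm e_j$ and $\pm(\mathbf 1-e_j)$. We impose the last one for the decompositions $\mathbf 1=e_j+(\mathbf 1-e_j)$ and their negatives. This takes $O(n)$ trees.

For these vectors, $\alpha_1(-z)=\nu(-z)$ reads
$$\nu(-z)=t\dot A_1z-\lambda D_z\nu(z). \tag{6}$$
Subtract (6) for $e_j$ and for $\mathbf 1-e_j$ from (6) for $\mathbf 1$. By additivity,
$$D_{\mathbf 1}\big(\nu(e_j)+\nu(\mathbf 1-e_j)\big)=D_{e_j}\nu(e_j)+D_{\mathbf 1-e_j}\nu(\mathbf 1-e_j).$$
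In a coordinate $i\ne j$, this says that $t^2\nu_i(e_j)=0$. Adding (6) for $e_j$ and $-e_j$ gives
$$(I+\lambda D_{e_j})\big(\nu(e_j)+\nu(-e_j)\big)=0.$$
Therefore $\nu(\pm e_j)=\pm\tau_je_j$, with scalars $\tau_j$ that depend linearly on the direction.

Suppose that all $\tau_j$ vanish. Then $\dot b=0$, and (6) gives $\dot A_1=0$. The identity
$$\nu(Qe_j)=\alpha_2(Qe_j)=t\dot A_2e_j+\lambda QD_{e_j}\nu(e_j)$$
gives $\dot A_2=0$. So the triples $(\dot A_1,\dot A_2,\dot b)$ annihilated so far form a space of dimension at most $n$.

All trees included so far have state zero at every $w(\beta_1,\dots,\beta_n)$. This space therefore contains the $n$ directions $\partial/\partial\beta_i$. They are independent, since $\beta/\tanh\beta$ has positive derivative, so they span it. By (4), including $Z^\circ$ now forces $\dot A_1=\dot A_2=0$ and $\dot b=0$.

**The remaining weights.** For $3\le k\le o$ and $j\le n$, include a node labeled $a$ with the $k$ children $\Lambda,G_0,\dots,G_0,G_{e_j}$. It is null, and its derivative is now $t\dot A_ke_j$. Extend $a$ to a basis of $\mathbb R^m$ contained in $\Sigma$. For each added label $u$, include a node labeled $u$ whose only child is $\Lambda$. It is null, with derivative $\dot Bu$. Hence $\dot w=0$. ∎

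### A.3 Forgetting and amplifying

The next two lemmas use the vanishing and the explosion of gradients [2]. The rescaling in the second is the one familiar from Misiurewicz parameters in dynamics [15].

**Lemma A.3** *There are spine contexts $Y_r$, a neighborhood $W$ of $w^*$, and a smooth map $q$ with $q(w^*)=0$, such that $\Phi_{Y_r}(x;w)\to q(w)$ uniformly on $[-1,1]^n\times W$. The size of $Y_r$ tends to infinity.*

*Proof.* For an integer $j\ge0$, the context $P$ sends codes $z\ge-j\mathbf 1$ to codes at least $(1-j)\mathbf 1$. Fix an integer $N\ge1+1/t$. At $w^*$, the context $P^N$ sends every state to one with code at least $\mathbf 1$. Iterating $K^2$ then gives uniform convergence to the state $t\mathbf 1$.

The Jacobian of $K^2$ at that state is $\gamma'(1)^2I$. So, for $w$ near $w^*$, $K^2$ is a uniform contraction of a fixed small ball around $t\mathbf 1$, with a smooth fixed point $q_1(w)$. Some $K^{2r_0}P^N$ maps the whole cube into the interior of this ball at $w^*$, and hence also for nearby $w$. Take $Y_r=M_{\mathbf 1}K^{2r}P^N$ and $q(w)=\Phi_{M_{\mathbf 1}}(q_1(w);w)$. ∎

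At $w^*$, the context $K$ fixes $0$ with Jacobian $-\lambda I$. By the implicit function theorem, this fixed point continues to a smooth $p(w)$.

**Lemma A.4** *Let $s(w)$ be smooth with $s(w^*)=0$, and let $J=D(s-p)(w^*)$. Put $w=w^*+\lambda^{-k}\zeta$. Uniformly for $k\ge1$, $j\in\{k,k+1\}$ and $\zeta$ in a fixed small ball,*
$$\Phi_{K^j}(s(w);w)=(-\lambda)^j\lambda^{-k}J\zeta+O\big(|\zeta|^3+k\lambda^{-k}\big).$$

*Proof.* Put $\delta=\lambda^{-k}$ and $v_i=\Phi_{K^i}(s(w);w)-p(w)$. Since $\tanh''(0)=0$, the Jacobian of $K$ at $p(w)+v$ is $-\lambda I+O(|w-w^*|+|v|^2)$. Hence, as long as $v_i$ is small,
$$|v_{i+1}+\lambda v_i|\le C_1|v_i|\big(\delta|\zeta|+|v_i|^2\big),\qquad |v_0|\le C_2\delta|\zeta|.$$

We claim that $|v_i|\le2C_2\lambda^i\delta|\zeta|$ for $i\le k+1$. If this holds at all indices below $i$, then
$$\sum_{l<i}\big(\delta|\zeta|+|v_l|^2\big)\le(k+1)\delta|\zeta|+C_3|\zeta|^2.$$
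For $\zeta$ in a small ball independent of $k$, the right side is at most $(\log2)/C_1$. Multiplying the one-step bounds gives $|v_i|\le2\lambda^i|v_0|$, which proves the claim.

Summing the one-step errors now gives
$$|v_j-(-\lambda)^jv_0|\le\sum_{i<j}\lambda^{j-1-i}|v_{i+1}+\lambda v_i|=O\big(k\delta+|\zeta|^3\big).$$
Finally, $v_0=\delta J\zeta+O(\delta^2)$ and $p(w)=O(\delta)$. ∎

### A.4 Proof of Theorem 4.1

**Step 1: obtaining the targets.** After possibly exchanging the classes, there is a spine context $C$ with the following property:

$(*)$ for every spine context $X$, some graph $CX[G]$ is positive.

Indeed, if the trivial context fails, then some spine context makes every graph negative, and that context works for the opposite class. Exchanging the classes only changes the sign of $\omega$. Replacing $C$ by $CK$ if necessary, we assume that its hole has even depth. Since $d$ is nonconstant, we can also fix a negative graph $T$.

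**Step 2: surrounding $T$.** For an integer $N$, put
$$H_0=CP^N,\qquad H_j=CM_{e_j}^N\quad(1\le j\le n),\qquad \xi_j=\Phi_{H_j}(0;w^*).$$
By (3), each node on a spine acts on each coordinate by a map $s\mapsto\gamma(y-s)$. Two consecutive maps combine as
$$\gamma\big(y'-\gamma(y-s)\big)=\gamma\big(y'+\gamma(s-y)\big).$$
Thus each $H_j$ acts coordinatewise by a composition of translations and copies of $\gamma$.

As $\beta\to0$, the code of every fixed graph converges, and the action of $C$ tends to a translation $z\mapsto z+v$. The codes of $\xi_0,\dots,\xi_n$ tend to
$$v+N\mathbf 1,\quad v-Ne_1,\quad\dots,\quad v-Ne_n.$$
Choose $N$ so large that this simplex contains the limiting code of $T$ in its interior. Require also that, in the computation of $\xi_0$, all arguments of $\gamma$ inside $C$ have positive limits. This is possible because each limit is $N$ plus a constant. Then choose $\beta$ from Lemma A.2 so small that both properties hold at $w^*$.

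The $\xi_j$ are then affinely independent, and
$$x_T(w^*)=\sum_{j=0}^n\rho_j\xi_j,\qquad\rho_j>0,\qquad\sum_j\rho_j=1.$$
Write $\Phi_{H_0}(x;w^*)=(\varphi_1(x_1),\dots,\varphi_n(x_n))$. At $x=0$, all arguments of $\gamma$ in $H_0$ are nonnegative, and in each coordinate some are positive. The chain rule gives $\varphi_i''(0)<0$ for every $i$.

**Step 3: the output weights.** Let $\omega^*=(c^*,0)$ with $c^*=\eta\mathbf 1$. Take $\eta>0$ so small that $\ell''>0$ and $|\ell-\ell(0)|<\varepsilon$ on $[-2n\eta,2n\eta]$. With $x_T=x_T(w^*)$, put
$$\mu_j=\frac{\rho_j}{|\ell'(c^*\cdot\xi_j)|},\qquad\mu_T=\frac1{|\ell'(-c^*\cdot x_T)|},$$
$$\bar E(\omega)=\mu_T\,\ell(-c\cdot x_T-c_0)+\sum_{j=0}^n\mu_j\,\ell(c\cdot\xi_j+c_0).$$
The gradient of $\bar E$ at $\omega^*$ is $(x_T,1)-\sum_j\rho_j(\xi_j,1)=0$. Its Hessian there is positive definite, by affine independence.

Let $\psi(x,\omega)=\ell(c\cdot\Phi_{H_0}(x;w^*)+c_0)$. Its Hessian in $x$ at $(0,\omega^*)$ is the sum of a positive semidefinite matrix and
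$$\eta\,\ell'(c^*\cdot\xi_0)\operatorname{diag}\big(\varphi_i''(0)\big).$$
It is therefore positive definite, and remains so for $\omega$ near $\omega^*$.

**Step 4: the hidden weights.** Put $S_Z=\langle\langle\square,Z\rangle\rangle$ for $Z\in\mathcal Z$, and $S_\emptyset=\langle\langle\square\rangle\rangle$. Let $\mathcal Z'=\mathcal Z\cup\{\emptyset\}$. At $w^*$, each of these contexts sends the code $0$ to $e$ and then back to $0$. So Lemma A.4 applies to $s_Z(w)=\Phi_{S_Z}(q(w);w)$. The resulting matrices $J_Z$ satisfy
$$J_Z-J_\emptyset=A_1D_eA_2\,D_wx_Z(w^*).$$
The factor $A_1D_eA_2$ is invertible at $w^*$. By Lemma A.2, the $J_Z$ with $Z\in\mathcal Z'$ have no common nonzero kernel vector.

**Step 5: the training set.** Let $k$ be even. Use $T$ with coefficient $\mu_T$, together with the following examples. By $(*)$, every hole can be filled so that the resulting graph is positive.

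| Context | Index | Coefficient |
|---|---|---|
| $H_jY_r$ | $1\le j\le n$ | $\mu_j$ |
| $H_0K^kS_ZY_r$ | $Z\in\mathcal Z'$ | $\lambda\mu'$ |
| $H_0K^{k+1}S_ZY_r$ | $Z\in\mathcal Z'$ | $\mu'$ |

Here $\mu'=\mu_0/\big((1+\lambda)|\mathcal Z'|\big)$. There are at most $1+n+2|\mathcal Z'|=O(on+m)$ graphs.

Let $E_k$ be the error with the state above each $Y_r$ replaced by $q(w)$. For fixed $k$, Lemma A.3 shows that $E\to E_k$ as $r\to\infty$. The convergence is uniform on a fixed neighborhood of $(w^*,\omega^*)$, however the holes are filled.

Put $w=w^*+\lambda^{-k}\zeta$. By Lemma A.4, the two states entering $H_0$ for a given $Z$ are $J_Z\zeta$ and $-\lambda J_Z\zeta$, up to $O(|\zeta|^3+k\lambda^{-k})$. Their coefficients have ratio $\lambda:1$, so the linear terms of $\psi$ cancel for every $\omega$. All other dependence on $w$ contributes $O(\lambda^{-k})$. Taylor's formula gives
$$E_k=\bar E(\omega)+\frac{\lambda\mu_0}{2|\mathcal Z'|}\sum_{Z\in\mathcal Z'}(J_Z\zeta)^{\!\top}\nabla_x^2\psi(0,\omega)\,J_Z\zeta+o(|\zeta|^2)+O(k\lambda^{-k}). \tag{7}$$
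The remainders are uniform for $\omega$ near $\omega^*$, and the first is uniform in $k$.

By Steps 3 and 4, there are $\sigma,\rho>0$, independent of $k$, such that
$$E_k\ge\bar E(\omega^*)+\sigma\big(|\zeta|^2+|\omega-\omega^*|^2\big)-O(k\lambda^{-k}) \tag{8}$$
on the ellipsoid $\Omega_k=\{|\zeta|^2+|\omega-\omega^*|^2\le\rho^2\}$. At its center, $E_k=\bar E(\omega^*)$. Take $\rho$ small enough that $|f_G|\le2n\eta$ on $\Omega_k$ for every graph $G$.

Choose $k$ large and then $r$ large. The error at the center is then smaller than everywhere on $\partial\Omega_k$, and all positive graphs are larger than $T$. Lemma A.1 gives (b) and (c). Since $\inf E=0<\min_{\Omega_k}E$, the set $\Omega_k$ is a trap. After normalization, $|E-\ell(0)|<\varepsilon$ on it, which gives (a). ∎

Corollary 4.1 follows immediately.

### A.5 Proofs of the propositions

*Proof of Proposition 4.1.* For each of these concepts, some spine context $C$ makes every graph positive. There is also a label $a$ such that all trees of outdegree at most two with only that label are negative. Run Section A.4 with this $C$ and $T=G_0$.

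The margin $\sigma\rho^2$ in (8) and the bound on the losses do not depend on $k$. We may therefore round the coefficients, and so fix integer multiplicities, before choosing $k$. Replace the copies of $T$ by distinct trees $K^i[G_0]$. These are negative and null, so the error on $\Omega_k$ changes by $O(\lambda^{-k})$.

Now choose $k$. Give each copy of a positive example its own large $r$, making it larger than all the graphs chosen before it. The trap remains, all graphs are distinct, and Lemma A.1 applies. ∎

*Proof of Proposition 4.2.* We combine two copies of Steps 2–5, with the same $w^*$, $\omega^*$ and $k$.

In the first copy, $C$ is trivial and $T$ is $G_0$ relabeled with $a'$. Fill all holes with $\Lambda$, and omit from $\mathcal Z$ the one tree that uses $a'$. The positive graphs then use only $a$. Expansion (7) still holds. The kernel of its quadratic form in $\zeta$ consists of the directions that change only $Ba'$.

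In the second copy, exchange the two labels and the two classes, and take $C=K$. This reflects the limiting simplex, which still contains $0$ in its interior. It also makes $\varphi_i''(0)>0$, which compensates for the reversed targets in the Hessian of $\psi$. Choose the coefficients as in Step 3, with the signs of the arguments of $\ell'$ reversed. We obtain (7) again, and now the kernel consists of the directions that change only $Ba$.

The sum of the two errors satisfies (8). The root label determines the class, so one unit loads the set and its flat representation is linearly separable. The proof ends as in Section A.4. ∎

### A.6 Proof of Theorem 4.2

We need a full rank statement for trees with one label $a$. (For feedforward tanh networks on real inputs, see [10].) Replace the parameter $b=Ba$ by $\pi\in(-1,1)^n$, where
$$b=\operatorname{artanh}\pi-A_1\pi.$$
Thus $\pi$ is a fixed point of $\langle\square\rangle$. For a context $X$ with only the label $a$, put $F_X=c\cdot\Phi_X(\pi;w)+c_0$.

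**Lemma A.5** *There is a finite family $\mathcal X$ of such contexts whose gradients $\nabla F_X$ span the space of parameters $(A_1,\dots,A_o,\pi,c,c_0)$ at every point of a dense open set.*

*Proof.* The functions are analytic on a connected domain. It therefore suffices to find one point at which all the gradients together span, and to select a basis there.

Take $w^*$ from Lemma A.2 for the single label $a$. Let $\pi$ be the fixed point of $x\mapsto\tanh(\beta e-\lambda x)$, and let $c=e_1$, $c_0=0$. Suppose that a direction annihilates all the $F_X$.

For $Z\in\mathcal Z$ and $0\le j<n$, compare the contexts $R^j\langle\square,Z\rangle$ and $R^j\langle\square\rangle$. They have the same states along the path from the hole to the root. Subtracting their derivatives gives
$$e_1^\top(D_x\Phi_{R^j})\,DA_2\,\dot x_Z=0,$$
where $D=\operatorname{diag}(1-\pi_i^2)$. Each factor of $D_x\Phi_{R^j}$ is a positive diagonal matrix times $Q$. So the $n$ rows $e_1^\top D_x\Phi_{R^j}$ are nonzero multiples of distinct unit vectors. Hence $\dot x_Z=0$ for all $Z$, and $\dot w=0$.

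Now $0=\dot b=(D^{-1}+\lambda I)\dot\pi$, so $\dot\pi=0$. Finally, the states $\Phi_{\langle\square,G_z\rangle}(\pi;w^*)$ for $z\in\Gamma$ form a product set with three values in each coordinate. The affine function $\dot c\cdot x+\dot c_0$ vanishes on this set, so it is zero. ∎

Call a label *pure* in a collection of examples if it occurs there, and occurs in only one class.

**(i) ⇔ (ii).** A decision list satisfies (ii), because the first listed label in $V\cup V'$ is the first in $V$ or the first in $V'$.

Conversely, assume (ii) and take any nonempty collection of label sets. If both classes occur, the union of the positive sets is positive and the union of the negative sets is negative. The two unions differ, so some label is pure. The same is trivially true if only one class occurs. Start with all nonempty subsets of $\Sigma$, list a pure label with its class, remove the sets that contain it, and repeat. This produces the decision list.

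**(i) ⇒ (iii).** Let $N$ bound the sizes of the examples. Give the label $a_j$ weight $d_j(N+1)^{-j}$ at every position. The first listed label that occurs determines the sign of the sum.

**(iii) ⇒ (ii).** Suppose that $V,V'$ violate (ii). Take words $\alpha,\alpha'$ of equal length with label sets $V,V'$, and regard words as chains. The flat vectors of $\alpha\alpha$ and $\alpha'\alpha'$ have the same sum as those of $\alpha\alpha'$ and $\alpha'\alpha$. The two pairs belong to opposite classes, so they are not linearly separable.

**(i) ⇒ (iv) ⇒ (v).** The first listed label $a$ that occurs in a training set is pure. In the positive cone, induction on (1) shows that $\partial f_G/\partial(Ba)_1$ is positive if $a$ occurs in $G$, and zero otherwise. Hence $\partial E/\partial(Ba)_1\ne0$, which is (iv). A trap contains a stationary point, so (v) follows.

**(v) ⇒ (ii).** Suppose that $d(V)=d(V')\ne d(V\cup V')$, and fix any $n$. By Lemma A.5, choose a point in the positive cone at which the gradients span and $\|A_1\|_\infty<1$. Choose it with $\omega$ so small that $\ell''(\pm f)>0$ for every possible output $f$. Give all labels of $V\cup V'$ the same column $b$, and call the resulting weight vector $\theta^*$.

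Near $\theta^*$, a unary node labeled $a$ acts as a uniform contraction of $[-1,1]^n$. Its fixed point $\pi_a$ is smooth and can replace $Ba$ as a local coordinate. For $a\in V\cup V'$ and $X\in\mathcal X$, let $F_{X,a}$ be the function $F_X$ with $a$ as its label. The gradients of these functions span the whole parameter space at $\theta^*$. Indeed, a direction annihilating them vanishes on $(A_1,\dots,A_o,Ba,\omega)$ for each $a$.

For each pair $(X,a)$ we form two graphs. Relabel $X$ with $a$, and put a long chain of nodes labeled $a$ in its hole. In the first graph, end the chain with a graph whose label set is $V$ or $V'$, whichever contains $a$. In the second, end it with a graph whose label set is $V\cup V'$. The two graphs have opposite classes. As the chains grow, both outputs converge to $F_{X,a}$ uniformly near $\theta^*$.

Put $f^*=F_{X,a}(\theta^*)$. Give the positive graph coefficient $1/|\ell'(f^*)|$ and the negative graph coefficient $1/|\ell'(-f^*)|$. Their limiting contribution to the error is
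$$\frac{\ell(F_{X,a})}{|\ell'(f^*)|}+\frac{\ell(-F_{X,a})}{|\ell'(-f^*)|}.$$
At $\theta^*$ its gradient is zero, and its Hessian is a positive multiple of $\nabla F_{X,a}\nabla F_{X,a}^\top$. The sum over all pairs therefore has a nondegenerate local minimum at $\theta^*$.

Fix a small ball around $\theta^*$ inside the positive cone. For all sufficiently long chains, the error at its center is smaller than everywhere on its boundary. Choose the negative chains first, and then make the positive graphs larger than all the negative ones. By Lemma A.1 the set is loadable, so the ball is a trap. Since $n$ was arbitrary, (v) fails. ∎

## REFERENCES

[1] P. Auer, M. Herbster, and M. K. Warmuth, 'Exponentially many local minima for single neurons', in *NIPS 8*, pp. 316–322, (1996).

[2] Y. Bengio, P. Simard, and P. Frasconi, 'Learning long-term dependencies with gradient descent is difficult', *IEEE Trans. on Neural Networks*, **5**(2), 157–166, (1994).

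[3] M. Bianchini, M. Gori, and M. Maggini, 'On the problem of local minima in recurrent neural networks', *IEEE Trans. on Neural Networks*, **5**(2), 167–177, (1994).

[4] T. Ding, D. Li, and R. Sun, 'Sub-optimal local minima exist for neural networks with almost all non-linear activations', arXiv:1911.01413, (2019).

[5] T. Eiter, T. Ibaraki, and K. Makino, 'Decision lists and related Boolean functions', *Theoretical Computer Science*, **270**, 493–524, (2002).

[6] P. Frasconi, M. Gori, and A. Sperduti, 'On the efficient classification of data structures by neural networks', in *Proc. Int. Joint Conf. on Artificial Intelligence*, (1997).

[7] M. Gori, P. Frasconi, and A. Sperduti, 'Learning efficiently with neural networks: A theoretical comparison between structured and flat representations', in *Proc. European Conf. on Artificial Intelligence*, (2000).

[8] M. Gori and A. Sperduti, 'The loading problem for recursive neural networks', *Neural Networks*, **18**(8), (2005).

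[9] M. Gori and A. Tesi, 'On the problem of local minima in backpropagation', *IEEE Trans. on Pattern Anal. and Mach. Intell.*, **14**(1), 76–86, (1992).

[10] P. Grohs and M. Trödler, 'Full rank and stable sampling of tanh networks', arXiv:2611.25867, (2026).

[11] J. Horn, O. De Jesús, and M. T. Hagan, 'Spurious valleys in the error surface of recurrent networks: Analysis and avoidance', *IEEE Trans. on Neural Networks*, **20**(4), 686–700, (2009).

[12] D. Li, T. Ding, and R. Sun, 'On the benefit of width for neural networks: Disappearance of basins', arXiv:1812.11039, (2018).

[13] H. Petzka and C. Sminchisescu, 'Non-attracting regions of local minima in deep and wide neural networks', arXiv:1812.06486, (2018).

[14] E. D. Sontag and H. J. Sussmann, 'Backpropagation can give rise to spurious local minima even for networks without hidden layers', *Complex Systems*, **3**, 91–106, (1989).

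[15] Tan Lei, 'Similarity between the Mandelbrot set and Julia sets', *Comm. Math. Phys.*, **134**, 587–617, (1990).

[16] L. Venturi, A. S. Bandeira, and J. Bruna, 'Spurious valleys in two-layer neural network optimization landscapes', arXiv:1802.06384, (2018).
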